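# Limits of the Correlation Metric and the Metric LP for Min Max Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davies, Moseley, and Newman gave a 40-approximation for Min Max correlation clustering on complete graphs by rounding their correlation metric. We prove that the approximation ratio of their algorithm is exactly $2+2\sqrt3\approx5.46$. More generally, we determine the ratio whenever the cluster radius is below $1/2$ and the radius used to select centers is at most half of it. In this range the ratio is never below $5.19$. We also show that the worst-case fractional cost of the correlation metric is exactly 5 times the optimum. Finally, we prove that the standard Min Max linear program has integrality gap at least $5/2$ on complete graphs. For the total number of disagreements, the same constraints have gap at most $2.06$.

## 1 Introduction

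An instance of correlation clustering is a complete graph $G=(V,E)$ whose edges are marked positive or negative. Given a partition of $V$, a positive edge between two clusters and a negative edge inside a cluster are *disagreements*. The *Min Max* objective is the largest number of disagreements at one vertex. We write $\mathsf{OPT}$ for its minimum.

The first approximation algorithms for this objective rounded a linear program over semi-metrics [PM16, CGS17, KMZ19]. Davies, Moseley, and Newman [DMN23] replaced the LP solution by an explicit one, the *correlation metric*. Their algorithm repeatedly selects a center using balls of radius $r=1/5$, and removes the ball of radius $\rho=2/5$ around it. We call it $\mathrm{DMN}(r,\rho)$.

Their guarantee is a product, $40=8\cdot5$. The correlation metric has fractional cost at most $8\cdot\mathsf{OPT}$, and rounding loses a factor of 5. Their experiments, with tuned radii, show far better solutions. How much of the 40 is real, how much can tuning remove, and how far can each factor be lowered?

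### 1.1 Our contributions

All results concern unweighted complete graphs. For $0<\rho<1$, define
$$R(\rho)=\max\left\{\frac{3}{1-\rho},\ \ 2+\frac{\sqrt{2(1-\rho)(2-\rho)}}{\rho}\right\}.$$

**Theorem 1.**

*(a) For every $0<\rho<1$, repeatedly removing balls of radius $\rho$ in the correlation metric gives a clustering of cost at most $R(\rho)\cdot\mathsf{OPT}$, however the centers are chosen.*

*(b) Let $\rho<1/2$, $0<r\le\rho/2$ and $\varepsilon>0$. There is an instance with $\mathsf{OPT}>0$ on which $\mathrm{DMN}(r,\rho)$ has cost at least $(R(\rho)-\varepsilon)\cdot\mathsf{OPT}$, however ties are broken.*

*In particular, the approximation ratio of $\mathrm{DMN}(1/5,2/5)$ is exactly $2+2\sqrt3$.*

Part (a) also gives a guarantee of 10 for the radii $r=\rho=0.7$ used in the experiments of [DMN23], which their analysis does not cover. Part (b) limits what tuning can achieve.

**Corollary 1.** *If $\rho<1/2$ and $0<r\le\rho/2$, the approximation ratio of $\mathrm{DMN}(r,\rho)$ is at least $5.19$.*

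Our proof does not use the triangle inequality. As a result, the further constant-factor loss in the sampling algorithm of [DMN23] can be avoided.

**Corollary 2.** *For small $\varepsilon>0$, removing balls of radius $2/5$ in a sampled estimate of the correlation metric gives a $(2+2\sqrt3+O(\varepsilon))$-approximation with probability $1-O(1/n)$, in time $O(n^2\log n/\varepsilon^2)$, where $n=|V|$.*

We then examine the two factors separately. The correct value of the first is 5.

**Theorem 2.** *The fractional cost of the correlation metric is at most $5\cdot\mathsf{OPT}$. The constant cannot be lowered, even on instances with $\mathsf{OPT}=1$.*

The last theorem applies to every rounding algorithm, whatever its run-time.

**Theorem 3.** *The standard LP for Min Max correlation clustering has integrality gap at least $5/2$.*

So no analysis whose only lower bound is the LP value can prove a ratio below $5/2$. Theorems 2 and 3 also show why Theorem 1 needs a different argument from [DMN23]. Multiplying the worst-case fractional cost by the loss of a general-purpose rounding cannot give less than $25/2$.

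### 1.2 Related work

Correlation clustering is due to Bansal, Blum, and Chawla [BBC04]. Puleo and Milenkovic [PM16] introduced the Min Max objective and gave a 48-approximation. The factor was reduced to 7 by Charikar, Gupta, and Schwartz [CGS17], and to 5 by Kalhan, Makarychev, and Zhou [KMZ19].

After [DMN23], other combinatorial algorithms achieved factor 4 (Heidrich, Irmai, and Andres [HIA24]) and factor 3 (Cao, Roche, and Su [CRS25]). The latter paper also obtains $3+\varepsilon$ in nearly linear time. Our upper bounds do not improve these factors. Corollary 1 shows that, in the stated range of radii, no better analysis of the DMN algorithm could reach them. Chatziafratis, Gupta, and Lee [CGL20] proved that a factor below $4/3$ is NP-hard.

Modified correlation metrics have been used to approximate many norms at once [DMN24, CLY24]. We know of no earlier tight analysis of the original metric or algorithm.

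For the total number of disagreements, the LP has integrality gap at least 2 [CGW05] and at most $2.06$ [CMSY15]. For the Min Max objective, the gap is linear in $n$ on incomplete graphs [CGS17] and at most 5 on complete graphs [KMZ19]. Taking the positive edges to form $K_{t,t}$ gives a lower bound of 2, and we know of no larger published one. Our LP solution in Theorem 3 adapts the three-valued metric that Chawla, Makarychev, Schramm, and Yaroslavtsev [CMSY15] used for bipartite instances. There, pairs on the same side cost nothing, whereas here they must be paid for.

## 2 Notation and Preliminaries

Let $N_u$ consist of $u$ and its positive neighbors. If $u$ lies in a cluster $A$, it has $|N_u\triangle A|$ disagreements. We write $t_+=\max\{t,0\}$.

**The correlation metric.** The metric of [DMN23] is the Jaccard distance between neighborhoods:
$$d_{uw}=1-J_{uw},\qquad J_{uw}=\frac{|N_u\cap N_w|}{|N_u\cup N_w|}.$$
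Let $\mathrm{Ball}(u,\rho)=\{w\in V:d_{uw}\le\rho\}$. To a radius $\rho$ we associate
$$\sigma=\frac1{1-\rho},\qquad a=\frac{2(1-\rho)}{\rho},\qquad \lambda=\sqrt{a(a+1)}.$$
Then $R(\rho)=\max\{3\sigma,2+\lambda\}$, and
$$d_{uw}\le\rho\iff |N_u\cup N_w|\le\sigma|N_u\cap N_w|\iff |N_u\cap N_w|\ge\tfrac a2|N_u\triangle N_w|.\tag{1}$$

**Normalization.** If $\mathsf{OPT}=0$, then $d$ is 0 inside optimal clusters and 1 between them, and all our upper bounds hold trivially. Otherwise, fix an optimal clustering and let $C(u)$ be the cluster of $u$. Write
$$\|S\|=\frac{|S|}{\mathsf{OPT}},\qquad \int_S f=\frac1{\mathsf{OPT}}\sum_{w\in S}f_w.$$
Thus $\|N_u\triangle C(u)\|\le1$ for every $u$. The next two facts refine observations from [DMN23] and [HIA24].

**Fact 1.** *If $u,w$ lie in the same optimal cluster $C$, then $\|N_u\triangle N_w\|\le2-2\|C\setminus(N_u\cup N_w)\|$.*

*Proof.* The set $N_u\triangle N_w$ is the symmetric difference of $N_u\triangle C$ and $N_w\triangle C$. Both of these contain $C\setminus(N_u\cup N_w)$. ∎

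For a fixed vertex $c$, put $N=N_c$ and $\ell=\|N\|$. List the optimal clusters as $C_0=C(c),C_1,C_2,\dots$, and define
$$m_j=\|C_j\cap N\|,\quad b_j=\|C_j\setminus N\|,\quad q=\sum_{j\ge1}m_j,\quad e_w=\|(N_w\cap N)\setminus C(w)\|.$$

**Fact 2.** *We have $\ell=m_0+q$, $\ q+b_0\le1$, and $\int_V e\le\ell$. For $w\in C_j$,*
$$\|C_j\setminus N_w\|\le1-e_w,\qquad \|N\cap N_w\|\le m_j+e_w,\qquad \|N\cup N_w\|\ge\ell+(b_j-1+e_w)_+.$$

*Proof.* The quantity $q+b_0$ measures the disagreements at $c$. Every edge counted by $e_w$ is a disagreement at its endpoint in $N$, which gives $\int_Ve\le\ell$. It is also a disagreement at $w$, which gives the first displayed inequality. The second follows by splitting $N\cap N_w$ along $C_j$. The third follows from the first. ∎

## 3 Technical Overviews

### 3.1 LP relaxation and DMN algorithm

The LP ranges over semi-metrics $x$ on $V$ with values in $[0,1]$. It minimizes the *fractional cost*
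$$\max_{u\in V}\Big(\sum_{w\in N_u}x_{uw}+\sum_{w\notin N_u}(1-x_{uw})\Big).$$

The algorithm $\mathrm{DMN}(r,\rho)$ applies the rounding of [KMZ19] to $d$. Let $V_t$ be the set of vertices still unclustered in round $t$. The algorithm chooses a center $c\in V_t$ maximizing
$$L_t(c)=\sum_{w\in V_t}(r-d_{cw})_+,$$
and outputs the cluster $\mathrm{Ball}(c,\rho)\cap V_t$.

### 3.2 Upper bounds and examples

We compare balls directly with optimal clusters. A ball can go wrong in two ways, and each gives one term of $R(\rho)$.

1. *It can miss part of its center's cluster.* Missed vertices need many negative edges inside the cluster. Counting these edges from both ends leads to the square root (Section 4.2).
2. *It can reach into other clusters.* The ball and the neighborhood of any member are then small, even taken together (Section 4.3). This rests on a bound for the total similarity of a vertex to its non-neighbors, which also gives Theorem 2 (Section 4.1).

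Section 5 gives a tight example for each term. Section 6 constructs the integrality gap from a very unbalanced bipartite graph. The LP can shift cost from the small side to the large side, but a clustering cannot.

## 4 Properties of the Correlation Metric

Throughout this section, $c$ is a fixed vertex and we use the notation of Fact 2.

### 4.1 Bounding the fractional cost

The following lemma sharpens a double-counting argument of [DMN23], where the bound is 5 instead of 2.

**Lemma 1.** *We have $\int_{V\setminus N}J_{c\,\cdot}\le2$. If $\ell\ge1$ and $j\ge1$, then $\int_{V\setminus(N\cup C_j)}J_{c\,\cdot}\le2-m_j$.*

*Proof.* By Fact 2, every $w\in C_j$ satisfies
$$J_{cw}\le\frac{e_w}{\ell}+\frac{m_j}{\ell+(b_j-1)_+}.$$
The first terms contribute at most 1 in total. Over $C_j\setminus N$, the second terms contribute
$$\gamma_j=\frac{m_jb_j}{\ell+(b_j-1)_+}.$$

If $\ell\le1$, then $\ell b_j\le\ell+(b_j-1)_+$. Hence $\gamma_j\le m_j/\ell$ and $\sum_j\gamma_j\le1$.

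If $\ell\ge1$, the denominator is at least both $b_j$ and $m_j$. Hence $\gamma_0\le b_0$, and $\gamma_j\le m_j$ for $j\ge1$. Both statements now follow from $b_0+q\le1$. ∎

*Proof of Theorem 2.* The negative edges at $c$ cost at most $2\cdot\mathsf{OPT}$ by Lemma 1. We treat the positive edges as in [DMN23]. By Fact 1, each $w\in N\cap C_0$ has $d_{cw}\le2/\ell$, so these vertices cost at most $2\cdot\mathsf{OPT}$ together. The vertices of $N\setminus C_0$ cost at most $\mathsf{OPT}$.

For tightness, take disjoint positive cliques $K$ and $K'$ of sizes $t$ and $t^2$. Join one vertex $u\in K$ to one vertex $u'\in K'$ by a positive edge. Give each vertex of $K\setminus\{u\}$ its own pendant positive neighbor. All other edges are negative, and $\mathsf{OPT}=1$.

Summing over $K\setminus\{u\}$, then $u'$, then the pendants, then $K'\setminus\{u'\}$, the fractional cost at $u$ is
$$\frac{2(t-1)}{t+2}+\Big(1-\frac2{t+t^2}\Big)+\frac{t-1}{t+2}+\frac{t^2-1}{t+t^2}.$$
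This tends to 5. ∎

### 4.2 Balls that split a cluster

**Lemma 2.** $\|C(c)\setminus\mathrm{Ball}(c,\rho)\|\le1+\lambda$.

*Proof.* Put $U=C_0\setminus\mathrm{Ball}(c,\rho)$, $P=C_0\cap N$ and $Z=C_0\setminus N$. Let $p=\|P\|$, $p'=\|U\cap P\|$ and $z'=\|U\cap Z\|\le1$. If $p'\le\lambda$ we are done, so assume $p\ge p'>\lambda$.

For $w\in C_0$, let $\alpha_w=\|P\setminus N_w\|$ and $\zeta_w=\|Z\setminus N_w\|$. Then $\alpha_w+\zeta_w\le1$. For $w\in U$, (1) and Fact 1 give
$$p-\alpha_w\le\|N\cap N_w\|<a(1-\zeta_w).$$
Therefore every $w\in U$ has $\alpha_w>p-a$ and $\zeta_w<1-p/(a+1)$.

Counting the negative edges between $P$ and $Z$ from both ends,
$$z'(p-a)\le\int_Z\alpha=\int_P\zeta\le p-\frac{p'p}{a+1}.$$
Divide by $p$ and use $a/p\le a/\lambda=\lambda/(a+1)$. This gives $z'(a+1-\lambda)+p'\le a+1$, that is,
$$p'-\lambda\le(1-z')(a+1-\lambda).$$
Since $\lambda\ge a$, the right side is at most $1-z'$. Hence $p'+z'\le1+\lambda$. ∎

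### 4.3 Balls that leave a cluster

**Lemma 3.** *Suppose $B=\mathrm{Ball}(c,\rho)$ is not contained in $C(c)$. Then (a) $\|C(c)\|\le3\sigma-1$, and (b) $\|N_v\cup B\|\le3\sigma$ for every $v\in B$.*

*Proof.* By (1) and Fact 2, every $w\in B\cap C_j$ satisfies
$$\ell+(b_j-1+e_w)_+\le\|N\cup N_w\|\le\sigma(m_j+e_w).\tag{2}$$
Some such $w$ has $j\ge1$, so $\ell\le\sigma(q+1)$. Therefore
$$\|C_0\|=m_0+b_0\le\sigma(q+1)+1-2q\le\max\{\sigma+1,\,2\sigma-1\}\le3\sigma-1.$$
This proves (a). For (b) there are four cases.

**Case 1: $\ell\le1$.** By (1), $\|N\cup N_v\|\le\sigma\ell\le\sigma$. Every $w\in B$ has $J_{cw}\ge1/\sigma$, so Lemma 1 gives $\|B\setminus N\|\le2\sigma$.

**Case 2: $\ell>1$ and $v\in C_j$ with $j\ge1$.** Cover $N_v\cup B$ by the three sets $N\cup N_v$, $\ C_j\setminus N_v$ and $B\setminus(N\cup C_j)$. By (2), Fact 2 and Lemma 1, their total size is at most
$$\sigma(m_j+e_v)+(1-e_v)+\sigma(2-m_j)\le3\sigma.$$

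In the remaining cases $v\in C_0$. Define
$$W=(C_0\cup N_v)\setminus N,\qquad X=B\setminus(N\cup C_0).$$
Then $\|N_v\cup B\|\le\ell+\|X\|+\|W\|$, and $\|W\|\le b_0+1\le2-q$.

**Case 3: $v\in C_0$ and $\ell>\sigma$.** For each $j\ge1$ such that $C_j$ meets $B$, inequality (2) and $e_w\le1$ give $b_j\le\sigma m_j-(\ell-\sigma)$. There is at least one such $j$, so $\|X\|\le\sigma q-(\ell-\sigma)$. The total is at most
$$\sigma+\sigma q+2-q\le2\sigma+1\le3\sigma.$$

**Case 4: $v\in C_0$ and $1<\ell\le\sigma$.** Let $\beta=\max\{1,\sigma-1\}$. Adding the next two claims finishes the proof. ∎

**Claim 1.** *In Case 4, $\ell+\|X\|\le2\sigma+\beta q$.*

**Claim 2.** *In Case 4, $\|W\|\le\sigma-\beta q$.*

*Proof of Claim 1.* Consider $j\ge1$ with $s_j=\|X\cap C_j\|>0$, and let $\eta_j$ be the least value of $e_w$ on $X\cap C_j$. We first show
$$s_j\Big(1-\frac{\sigma\eta_j}{\ell}\Big)\le m_j(\beta+\sigma-\ell).\tag{3}$$
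Drop the index $j$. We may assume $\sigma\eta<\ell$, since otherwise the left side is not positive.

By (2), $m\in[\ell/\sigma-\eta,\,1]$ and $s\le1-\eta+\sigma(m+\eta)-\ell$. So the left side of (3) is at most
$$f(m)=\Big(1-\frac{\sigma\eta}{\ell}\Big)\big(1-\eta+\sigma(m+\eta)-\ell\big).$$
This function is affine in $m$, so it suffices to check the endpoints.

- At $m=\ell/\sigma-\eta$, we have $f(m)=m(1-\eta)\sigma/\ell\le m(1+\sigma-\ell)$, because $(\ell-1)(\sigma-\ell)\ge0$.
- At $m=1$, we use $\sigma/\ell\ge1$ to get $f(1)\le(1-\eta)(1+\sigma-\ell)+\eta(\sigma-1)\le\beta+\sigma-\ell$.

This proves (3). By Fact 2, $\sum_js_j\eta_j\le\ell$. Summing (3) therefore gives
$$\|X\|\le\sigma+q(\beta+\sigma-\ell)\le2\sigma-\ell+\beta q.\qquad∎$$

*Proof of Claim 2.* If $\sigma\ge2$, then $\|W\|+\beta q\le2+(\sigma-2)q\le\sigma$.

Now let $\sigma<2$, so $\beta=1$. Put $y=\|C_0\setminus(N\cup N_v)\|$. Counting the disagreements at $v$ gives $\|N_v\setminus(N\cup C_0)\|\le1-y-e_v$. Hence
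$$\|W\|+q\le2-y-e_v.$$
We also have $\|W\|=\|N\cup N_v\|-\ell+y$ and $m_0+e_v\le\ell<2$. Applying (2) to $v$,
$$\|W\|+q\le(\sigma-1)(m_0+e_v)+e_v+y\le2(\sigma-1)+e_v+y.$$
The average of the two bounds is $\sigma$. ∎

### 4.4 Completing the proofs of Theorem 1(a) and Corollary 2

We prove a version that tolerates errors in the distances. Theorem 1(a) is the case $\rho_1=\rho_2$.

**Proposition 1.** *Let $0<\rho_1\le\rho_2<1$. Suppose each round picks some $c\in V_t$ and outputs a cluster $A\subseteq V_t$ with*
$$\mathrm{Ball}(c,\rho_1)\cap V_t\subseteq A\subseteq\mathrm{Ball}(c,\rho_2).$$
*Then the cost is at most $\max\{3\sigma,2+\lambda\}\cdot\mathsf{OPT}$, where $\sigma$ is computed from $\rho_2$, and $a,\lambda$ from $\rho_1$.*

*Proof.* Let $v$ lie in the output cluster $A$ with center $c$, and put $C=C(c)$. If $\mathrm{Ball}(c,\rho_2)\not\subseteq C$, then Lemma 3(b) gives $\|N_v\triangle A\|\le3\sigma$.

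Otherwise $v\in A\subseteq C$. Let $c'$ be the center of the first round that removes a vertex of $C$.

- Suppose $c'\notin C$. Then Lemma 3(a) applies to any vertex of $C$ removed in that round. So $\|N_v\triangle A\|\le\|N_v\cup C\|\le1+\|C\|\le3\sigma$.
- Suppose $c'=c$. Then $A\supseteq C\cap\mathrm{Ball}(c,\rho_1)$. By Lemma 2, $\|N_v\triangle A\|\le1+\|C\setminus A\|\le2+\lambda$.
- Suppose $c'\in C\setminus\{c\}$. Then $v$ survived the round of $c'$, so $d_{c'v}>\rho_1$. By (1) and Fact 1, $\|N_v\cap N_{c'}\|<a$. Hence
$$\|N_v\triangle A\|\le\|N_v\cup C\|\le\|N_v\cap N_{c'}\|+\|N_v\triangle C\|+\|C\setminus N_{c'}\|<a+2\le\lambda+2.\qquad∎$$

*Proof of Corollary 2.* Draw $O(\varepsilon^{-2}\log n)$ independent uniform samples from each $N_u$. For a pair with $|N_u|\le|N_w|$, use the samples of $u$ to estimate $i=|N_u\cap N_w|$. By Hoeffding's inequality, with probability $1-O(1/n)$ every estimate has error at most $\varepsilon|N_u|$.

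On $[0,|N_u|]$, the map $i\mapsto i/(|N_u|+|N_w|-i)$ has derivative at most $2/|N_w|$. So every distance is known to within $2\varepsilon$, in the stated time. Apply Proposition 1 with arbitrary centers, $\rho_1=2/5-2\varepsilon$ and $\rho_2=2/5+2\varepsilon$. ∎

## 5 Matching Lower Bounds

Fix $\rho<1/2$ and $0<r\le\rho/2$. Both examples have a scale $k\to\infty$, and a set of *mass* $t$ has $(t+o(1))k$ vertices.

In each example, some edges among $O(k)$ vertices are labeled independently at random. By Hoeffding's inequality and a union bound, some outcome has all neighborhood sizes and pairwise intersection sizes within $o(k)$ of their expectations. We fix such an outcome and compute limiting values. Our comparisons of distances are strict, so they hold for large $k$.

### 5.1 Splitting a cluster

**Lemma 4.** *The approximation ratio of $\mathrm{DMN}(r,\rho)$ is at least $2+\lambda$.*

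*Proof.* Here $a>2$, $\rho=2/(a+2)$, and $a<\lambda<a+1/2$. Set
$$\delta=1-\frac a\lambda=1-\frac{\lambda}{a+1}.$$
Then $\delta\lambda<1/2$ and $\delta<1/4$. Choose $p\in(a,\lambda)$ close enough to $\lambda$ that $\nu=(1-\delta)/p<1/3$. This is possible because $(1-\delta)/\lambda=1/(a+1)$.

*The instance.* Take a set $P$ of mass $p$, a set $Z$ of mass 1, and three vertices $c,c',v$. Edges within $K=P\cup Z\cup\{c,c',v\}$ are positive, with these exceptions:

- all edges from $\{c,c'\}$ to $Z$ are negative;
- each edge inside $P$ is negative with probability $\nu$;
- each edge between $P$ and $Z$ is negative with probability $\delta$.

Give each vertex of $Z$ its own set of pendant positive neighbors, of mass $1-\delta p$. Give $v$ such a set of mass 1. All remaining edges are negative. Taking $K$ as one cluster and the pendants as singletons shows $\mathsf{OPT}\le(1+o(1))k$.

*The ball around $c$.* The limiting masses are:

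| $w$ | $N_c\cap N_w$ | $N_c\triangle N_w$ |
|---|---|---|
| in $P$ | $p-(1-\delta)$ | $2(1-\delta)$ |
| in $Z$ | $(1-\delta)p$ | $2$ |
| $v$ | $p$ | $2$ |

We have $p<\lambda=(a+1)(1-\delta)$, $\ (1-\delta)p<a$, and $p>a$. By (1), the vertices of $P\cup Z$ lie outside $\mathrm{Ball}(c,\rho)$ and $v$ lies inside. A pendant is at distance at least $2/3$ from every other vertex. So $\mathrm{Ball}(c,\rho)=\{c,c',v\}$.

*The first center.* We check that every pair other than $\{c,c'\}$ is at distance greater than $\rho/2=1/(a+2)$. Pairs involving a pendant, and pairs between $\{c,c'\}$ and $P\cup Z$, were just treated.

For two vertices of $P$, the symmetric difference has mass at least $2(1-\delta)(1-\nu)>1$. The union has mass at most $p+1<a+2$.

For the remaining pairs, the union has mass at most $p+3<\frac32(a+2)$. The symmetric difference has mass

- $2-2\delta^2p$ for two vertices of $Z$,
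- $1+(1-\delta)^2+\delta^2$ for one vertex of $P$ and one of $Z$,
- $2$ when one vertex is $v$.

Each of these is at least $3/2$, which completes the check.

Since $N_c=N_{c'}$, we get $L_0(c)=L_0(c')=2r$, while $L_0=r$ at all other vertices. The first cluster is therefore $\{c,c',v\}$. The disagreements at $v$ have mass $p+2$. Let $p\to\lambda$. ∎

### 5.2 Merging clusters

**Lemma 5.** *The approximation ratio of $\mathrm{DMN}(r,\rho)$ is at least $3\sigma$.*

*Proof.* Here $1<\sigma<2$. Let $s\in(1,\sigma)$ be close to $\sigma$.

*The instance.* Take sets $Q,X,Y,D$ of masses $1,s,s,s-1$, and three vertices $c,c',v$. The positive edges are:

- all edges inside $Q$, inside $D\cup\{v\}$, and inside $\{c,c'\}$;
- all edges from $Q$ to $Y\cup\{c,c',v\}$;
- each edge inside $Y$, with probability $1-1/s$;
- each edge between $Q$ and $X$, with probability $1/s$.

The clusters $Q\cup Y$, $\ D\cup\{v\}$ and $\{c,c'\}$, with singletons on $X$, show $\mathsf{OPT}\le(1+o(1))k$.

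*The distances.* Put $M=X\cup Y\cup\{c,c',v\}$. The limiting similarities are:

| pair | $J$ |
|---|---|
| $c$ or $c'$ with $X\cup Y\cup\{v\}$ | $1/s$ |
| $X$ with $X$, or $Y$ with $v$ | $1/(2s-1)$ |
| $X$ with $Y\cup\{v\}$ | $1/s^2$ |
| $Y$ with $Y$ | $(s^2-s+1)/(s^2+s-1)$ |
| $Q\cup D$ with $M$ | at most $\max\{\frac s{s+2},\frac{s-1}s\}<\frac12$ |

At $s=\sigma$, every entry is less than $1-\rho/2=(\sigma+1)/(2\sigma)$. For the fourth row, this is the inequality $(\sigma-1)(\sigma^2-3\sigma-1)<0$. By continuity the same holds for $s$ close to $\sigma$.

*The run.* By the last row, a center in $Q\cup D$ removes no vertex of $M$. While $M$ is intact, $L_t=2r$ on $\{c,c'\}$ and $L_t=r$ on the rest of $M$. So the first center chosen from $M$ is $c$ or $c'$. Since $1/s>1/\sigma$, its cluster is exactly $M$.

The vertex $v$ then disagrees with all of $X\cup Y\cup Q\cup D$, which has mass $3s$. Let $s\to\sigma$. ∎

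### 5.3 Completing the proofs of Theorem 1 and Corollary 1

Lemmas 4 and 5 prove Theorem 1(b). At $\rho=2/5$ we have $3\sigma=5$ and $a=3$, so $R(2/5)=2+\sqrt{12}$.

For Corollary 1, note that $3\sigma$ increases with $\rho$ and $2+\lambda$ decreases. At $\rho=73/173$ they equal $5.19$ and $2+\sqrt{54600}/73>5.2$, respectively. So $R(\rho)\ge5.19$ for every $\rho$. ∎

## 6 Integrality Gap of the LP

*Proof of Theorem 3.* Let $X=\{1,\dots,k\}$ and $Y=\{-1,1\}^k$, and put $t=|Y|=2^k$. The edge between $i\in X$ and $y\in Y$ is positive exactly when $y_i=1$. All other edges on $X\cup Y$ are negative.

*A fractional solution.* For distinct $u,w$, define
$$x_{uw}=\begin{cases}2/5&\text{if $uw$ is positive,}\\ 4/5&\text{if $u,w$ are both in $X$ or both in $Y$,}\\ 1&\text{otherwise.}\end{cases}$$
A violated triangle inequality would need side lengths $2/5,2/5,1$. All three sides would then run between $X$ and $Y$, which is impossible. So $x$ is feasible.

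A vertex of $X$ pays $\frac25\cdot\frac t2+\frac{k-1}5$. A vertex of $Y$ pays at most $\frac{2k}5+\frac{t-1}5$. Hence the LP value is at most $(t+2k)/5$.

*Integral solutions.* Fix any clustering. For $i\in X$ in cluster $A$, let $g_i=\sum_{y\in A\cap Y}y_i$. Then $i$ has exactly $t/2-g_i$ disagreements with $Y$.

We bound $\sum_ig_i$ by the orthogonality argument of Lindsey's lemma. For every $I\subseteq X$, we have $\sum_{y\in Y}\big(\sum_{i\in I}y_i\big)^2=t|I|$. Two applications of Cauchy–Schwarz give
$$\sum_{i\in X}g_i=\sum_A\ \sum_{y\in A\cap Y}\ \sum_{i\in A\cap X}y_i\le\sum_A\sqrt{|A\cap Y|\cdot t\,|A\cap X|}\le t\sqrt k.$$
So some $i$ has $g_i\le t/\sqrt k$, and $\mathsf{OPT}\ge t/2-t/\sqrt k$.

The integrality gap is therefore at least
$$\frac52\cdot\frac{1-2/\sqrt k}{1+2k/2^k},$$
which tends to $5/2$. ∎

## 7 Conclusion

The algorithm of Davies, Moseley, and Newman has ratio exactly $2+2\sqrt3$, and its original radii are within about 5% of the best in the range covered by Theorem 1(b). A proof through the fractional cost and a general-purpose rounding cannot reach this value, since the first step loses 5 and the second at least $5/2$.

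Two questions remain open here. When $\rho\ge1/2$ or $r>\rho/2$, the rule for selecting centers may help, and we prove only the upper bound $R(\rho)$. We also do not determine the integrality gap of the Min Max LP, and in particular whether it equals $5/2$.
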